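# How long value iteration runs: stopping time versus settling time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known estimates of the iteration at which value iteration (VI) meets its stopping criterion are worst-case bounds, and a given problem often needs far fewer iterations. We ask what the count is on a given problem, and compare it with the time the optimally controlled plant takes to settle. We consider deterministic, undiscounted nonlinear problems under linear stabilizability and detectability bounds and a well-posedness condition, with VI exact and initialized at zero. The two times can be far apart. However, after an arbitrarily small random perturbation of the stage cost, the stopping time and the settling time of the perturbed problem almost surely differ by $O(\ln\ln(1/\varepsilon))$ at tolerance $\varepsilon$. This holds on any fixed set where the state measure is bounded, and the order of the error cannot be improved. For the relative criterion on the whole state space, we determine the exact growth rate of the number of iterations. It is set by the decay rate of the optimal closed loop for continuous homogeneous problems, and for a residual set of perturbations of any other problem.

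## 1. Introduction

Value iteration (VI) is usually terminated once two successive value functions are close. Granzotto et al. (2020) showed that, under stabilizability and detectability conditions, such a criterion is met in finite time, and that its tolerance governs the stability and near-optimality of the resulting policy. In their example, the criterion certifies stability after 6 iterations, whereas an offline estimate asks for 71. The criterion therefore responds to some feature of the problem that the constants in the assumptions miss. Our goal is to identify this feature.

Linear-quadratic problems suggest a candidate. There, VI converges as fast as the stage cost decays along optimal solutions, so one iteration of the algorithm corresponds to one step of the optimally controlled plant. For nonlinear problems this can fail completely. We give a scalar system whose optimal solutions reach the origin in one step, while VI needs of the order of $\ln(1/\varepsilon)$ iterations.

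We show that such failures are exceptional. Under linear stabilizability and detectability bounds and a well-posedness condition, we obtain three results.

- For every problem, the stopping time equals, up to a logarithmic additive error, the largest optimal settling time over a family of costs that slightly reward slowness (Theorem 1).
- After a small random function of the state measure is added to the cost, the stopping time on a bounded range of states equals the optimal settling time for that same cost, up to an additive $O(\ln\ln(1/\varepsilon))$ (Theorem 2). This is our main result, and the order is sharp (Proposition 2).
- For the relative criterion, the number of iterations has an exact growth rate. It is that of the optimal closed loop for continuous homogeneous problems and for generic perturbations of the cost (Theorem 3).

Section 2 sets up the problem, and Section 3 links late stopping to slow, nearly optimal solutions. The theorems are stated in Section 4, and Section 5 shows their limits on examples. Section 6 concludes, and the proofs are collected in Section 7.

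**Prior literature.** The closest works are Granzotto et al. (2020) and its extension to discounted costs and nonzero initializations (Granzotto et al., 2026). They prove termination through upper bounds that depend on the constants in the assumptions. The convergence rates of Lincoln and Rantzer (2006), and of Zhang et al. (2009) for switched systems, are also of this type. The horizon estimates of Grüne et al. (2010) concern the worst case over a class of systems. In contrast, our bounds are two-sided on each problem.

Rates in terms of the optimal closed loop are classical for the Riccati recursion (Anderson and Moore, 1979) and for finite Markov decision processes (Morton and Wecker, 1977; see also Lee, 2026). They rely on linearity, or on a positive gap between optimal and other actions. Neither is available here.

Breaking near-ties at random goes back to the isolation lemma of Mulmuley et al. (1987). Loff and Skomra (2024, 2026) give smoothed analyses of dynamic programming on finite graphs with random edge weights. We perturb a single scalar function, and our bounds depend neither on the number of states and inputs nor on their dimensions. The averaging step in our proof is a quantitative form of the monotonicity trick of Struwe (1988). Perturbing a cost by a generic potential is an idea of Mañé (1996).

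**Notation.** Suprema over the empty set are zero. The sequence $e_j\in\mathbb R^{\mathbb Z}$ has entry one at index $j$ and zero elsewhere. A subset of a complete metric space is *residual* if it contains a countable intersection of dense open sets; it is then dense.

## 2. Problem Statement

Consider
$$x^+=f(x,u),\qquad x\in\mathbb R^n,\quad u\in\mathcal U(x)\subseteq\mathbb R^{n_u},$$
where $\mathcal U(x)\neq\emptyset$. The stage cost $\ell\ge0$ is defined on $\mathcal W:=\{(x,u):u\in\mathcal U(x)\}$.

A *trajectory from $x$* is a sequence $\xi=(x_k,u_k)_{k\ge0}$ in $\mathcal W$ with $x_0=x$ and $x_{k+1}=f(x_k,u_k)$. Its cost is $J(\xi):=\sum_k\ell(x_k,u_k)$, and $V(x)$ is the infimum of these costs. Its *regret* is $R(\xi):=J(\xi)-V(x_0)$, and it is *optimal* if $R(\xi)=0$. When a second trajectory $\zeta$ appears, its states are written $z_k$.

VI starts from $V_{-1}=0$ and computes
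$$V_d(x):=\min_{u\in\mathcal U(x)}\{\ell(x,u)+V_{d-1}(f(x,u))\},\qquad d\ge0.\tag{1}$$
Thus $V_d(x)$ is the least value of $\sum_{k=0}^d\ell(x_k,u_k)$ over trajectories from $x$.

**Standing Assumption 1 (SA1).** There are $\gamma>1$ and a continuous $\sigma:\mathbb R^n\to\mathbb R_{\ge0}$, not identically zero, such that $\sigma(x)\le\ell(x,u)$ on $\mathcal W$ and $V(x)\le\gamma\sigma(x)$ on $\mathbb R^n$. □

These are the detectability and stabilizability conditions of Granzotto et al. (2020) with linear comparison functions, after rescaling the state measure $\sigma$. Section 5 shows that our main result fails for general comparison functions.

**Standing Assumption 2 (SA2).** At least one of the following holds.

(i) Every set $\mathcal U(x)$ is finite.

(ii) The set $\mathcal W$ is closed, $f$ and $\ell$ are continuous, and $u$ is bounded on every sublevel set of $\ell$. □

SA2 ensures that finite- and infinite-horizon minimizers exist for every cost $\ell+\varphi\circ\sigma\ge\ell/2$ with $\varphi$ continuous. Indeed, a diagonal argument extracts a termwise limit from any minimizing sequence of trajectories, and Fatou's lemma shows that the limit is a minimizer. All costs below have this form.

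Let $\mathcal X\subseteq\mathbb R^n$ be nonempty, and let $c:\mathcal X\to(0,\infty)$ be a tolerance with $\sigma/c$ bounded. The *stopping time* is
$$d_{\rm stop}(\mathcal X,c):=\min\{d\ge0:\ V_d(x)-V_{d-1}(x)\le c(x)\text{ for all }x\in\mathcal X\}.$$
A singleton $\mathcal X$ describes online stopping at the current state, and a larger set describes an offline computation.

The *settling time* of a trajectory at level $s$ is
$$\tau(\xi,s):=\min\{k\ge0:\ \sigma(x_i)\le s\text{ for all }i\ge k\}.$$
As optimal trajectories need not be unique, we define
$$\underline T(\mathcal X,c):=\sup_{x\in\mathcal X}\min_\xi\tau(\xi,c(x)),\qquad \overline T(\mathcal X,c):=\sup_{x\in\mathcal X}\max_\xi\tau(\xi,c(x)),$$
where $\xi$ ranges over the optimal trajectories from $x$. The settling time on $\mathcal X$ of any optimal feedback lies between these two numbers. We want to compare them with $d_{\rm stop}$. The arguments $(\mathcal X,c)$ are omitted when they are clear.

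## 3. Key observation

Let $g_d:=V-V_{d-1}\ge0$ be the error of VI, and define
$$D(x,s):=\min\{d\ge0:g_d(x)\le s\},\qquad D(\mathcal X,c):=\sup_{x\in\mathcal X}D(x,c(x)).$$

**Proposition 1.** The following holds.

(i) For all $d\ge0$, we have $V_d-V_{d-1}\le g_d\le\gamma(V_d-V_{d-1})$ and $g_{d+1}\le(1-1/\gamma)g_d$. Hence
$$d_{\rm stop}\le D(\mathcal X,c)\le d_{\rm stop}+\lceil\gamma\ln\gamma\rceil.\tag{2}$$

(ii) Let $\xi$ have finite cost. Every tail of $\xi$ has regret at most $R(\xi)$, and for $i\ge k\ge0$,
$$V(x_k)\le g_k(x_0)+R(\xi),\qquad V(x_i)\le V(x_k)+R(\xi).\tag{3}$$
In particular, optimal trajectories satisfy $\sigma(x_k)\le V(x_k)\le e^{-k/\gamma}V(x_0)$, and $\overline T\le D(\mathcal X,c)$.

(iii) Suppose $D(x,s)\ge2$. There are $\delta>s$ and a trajectory $\xi$ from $x$ with $R(\xi)\le\delta$ such that, for every $K\ge1$, the inequalities $K\delta\le\sigma(x_k)\le\gamma\sigma(x)$ hold for at least
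$$D(x,s)-2-\gamma\ln(\gamma^2K)$$
indices $k$. □

Item (i) is essentially known from Granzotto et al. (2020) and Lincoln and Rantzer (2006). With item (ii), it shows that VI cannot stop much before the optimal closed loop settles. Item (iii) goes in the other direction: if VI stops late, some trajectory stays for a long time at a level well above its own regret. A small reward for time spent at that level makes this trajectory preferable to every much faster one. The next section builds on this fact.

## 4. Main results

### 4.1 Arbitrary stage costs

For $\delta>0$, let
$$\tilde\ell_\delta(x,u):=\ell(x,u)-\tfrac12\min\{\sigma(x),\delta\}.$$
This cost grants a rebate of $\delta/2$ for each step spent above level $\delta$. Let $S(\mathcal X,c)$ be the supremum of $\tau(\zeta,\delta)$ over all $x\in\mathcal X$, all $\delta\ge c(x)$, and all trajectories $\zeta$ from $x$ that are optimal for $\tilde\ell_\delta$.

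**Theorem 1.** Under SA1 and SA2, $S=S(\mathcal X,c)$ is finite and
$$S-2\gamma\ln(S+2\gamma+2)-\gamma\ln\gamma-2\ \le\ d_{\rm stop}\ \le\ S+2\gamma\ln\gamma+2\gamma+4.\qquad\square$$

Thus, on every problem, the stopping time is an optimal settling time up to a logarithmic error. However, the settling time belongs to a different cost from the one on which VI is run. We remove this mismatch next.

### 4.2 Randomly perturbed stage costs

Fix any $\eta\in(0,1]$ and let $\Omega:=[0,1]^{\mathbb Z}$. For $\omega\in\Omega$, let $\alpha_\omega$ be the continuous function with $\alpha_\omega(0)=0$ and slope $\eta\omega_j$ on $[2^j,2^{j+1}]$. Set
$$\ell^\omega(x,u):=\ell(x,u)+\alpha_\omega(\sigma(x)).$$
A superscript $\omega$ marks objects defined from this cost.

We have $\ell\le\ell^\omega\le(1+\eta)\ell$. Hence the cost of every trajectory changes by a factor of at most $1+\eta$, and SA1 holds for all $\omega$ with the constant
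$$\Gamma:=2\gamma.$$
In probabilistic statements, the $\omega_j$ are independent and uniform on $[0,1]$.

**Theorem 2.** Let SA1 and SA2 hold. Suppose that $\sigma\le\Delta$ and $c\ge\varepsilon$ on $\mathcal X$, where $0<\varepsilon\le\Delta$, and let $L:=1+\log_2(\Gamma\Delta/\varepsilon)$. For every $p\in(0,1)$, with probability at least $1-p$,
$$\overline T^\omega-\Gamma\ln\Gamma-1\ \le\ d^\omega_{\rm stop}\ \le\ \underline T^\omega+4+\Gamma\ln\frac{8\Gamma^3L^2}{\eta p}.\qquad\square$$

The settling time appears with coefficient one on both sides. The lower bound involves the slowest optimal trajectories and the upper bound the fastest, so the choice of optimal feedback does not matter. The set $\mathcal X$ may be uncountable, and no continuity of $f$ or $\ell$ is needed when the input sets are finite. The perturbation can also be very small: dividing $\eta$ by ten adds only $\Gamma\ln10$ to the bound.

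**Corollary 1.** Suppose that $\sigma$ is bounded on $\mathcal X$ and $\inf_{\mathcal X}c>0$. For almost every $\omega$, as $\varepsilon\to0$,
$$d^\omega_{\rm stop}(\mathcal X,\varepsilon c)=\underline T^\omega(\mathcal X,\varepsilon c)+O(\ln\ln(1/\varepsilon)),$$
and the same holds with $\overline T^\omega$. □

Both sides refer to the perturbed problem, whose settling time may differ from that of the original one.

### 4.3 The relative criterion

Exponential stability is obtained in Granzotto et al. (2020) from the criterion $V_d-V_{d-1}\le\varepsilon\sigma$ on all of $\mathbb R^n$. Let $d_{\rm rel}(\varepsilon)$ be the first iteration at which it holds. This criterion involves infinitely many scales of $\sigma$, so Theorem 2 does not apply.

For $\kappa\ge0$, let
$$M_k(\kappa):=\sup\left\{\frac{V(x_k)}{V(x_0)}:\ \sigma(x_0)>0,\ R(\xi)\le\kappa V(x_0)\right\},\qquad \widehat M_k:=\inf_{\kappa>0}M_k(\kappa),$$
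and define
$$\rho:=\lim_{k\to\infty}M_k(0)^{1/k},\qquad \hat\rho:=\lim_{k\to\infty}\widehat M_k^{1/k}.$$
We prove in Section 7.4 that these limits exist and that $\rho\le\hat\rho\le1-1/\gamma$. By SA1, $\rho$ is the decay rate of the optimal closed loop. That is, it is the infimum of the $\theta>0$ for which some $C$ gives $\sigma(x_k)\le C\theta^k\sigma(x_0)$ along all optimal trajectories. The rate $\hat\rho$ also accounts for trajectories of vanishing relative regret.

**Assumption 1.** Item (ii) of SA2 holds, $\mathcal U(x)=\mathcal U$ for all $x$, and $\{x:\sigma(x)=1\}$ is compact. For every $s>0$, there are bijections $\Lambda_s$ of $\mathbb R^n$ and $\Xi_s$ of $\mathcal U$ with
$$f(\Lambda_sx,\Xi_su)=\Lambda_sf(x,u),\quad \ell(\Lambda_sx,\Xi_su)=s\ell(x,u),\quad\sigma(\Lambda_sx)=s\sigma(x).\qquad\square$$

This homogeneity property holds, for instance, for switched linear systems with positive definite quadratic costs.

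**Theorem 3.** Under SA1 and SA2, the following holds.

(i) $\displaystyle\lim_{\varepsilon\to0}\varepsilon^{1/d_{\rm rel}(\varepsilon)}=\inf_{0<\varepsilon<1}\varepsilon^{1/d_{\rm rel}(\varepsilon)}=\hat\rho$.

(ii) If Assumption 1 holds, then $\hat\rho=\rho$.

(iii) With or without Assumption 1, $\hat\rho^\omega=\rho^\omega$ for all $\omega$ in a residual subset of $\Omega$, equipped with the supremum metric. □

When $\hat\rho>0$, item (i) says that $d_{\rm rel}(\varepsilon)\sim\ln(1/\varepsilon)/\ln(1/\hat\rho)$. It also turns the iteration count into a certificate: stopping at iteration $d$ proves that $\rho\le\varepsilon^{1/d}$. The same number $\hat\rho$ governs the policy that VI returns.

**Corollary 2.** For every $\theta\in(\hat\rho,1)$ there are $C,\varepsilon^*>0$ such that, for $0<\varepsilon<\varepsilon^*$, every trajectory generated by minimizers of (1) with $d=d_{\rm rel}(\varepsilon)$ satisfies $\sigma(x_k)\le C\theta^k\sigma(x_0)$ for all $k\ge0$. □

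For comparison, the decay rate guaranteed by Granzotto et al. (2020) tends to $1-1/\gamma$ as $\varepsilon\to0$.

## 5. Illustrative Examples

**The cubic integrator.** The example of Granzotto et al. (2020) is $(x_1^+,x_2^+)=(x_1+u,x_2+u^3)$, with $\sigma=|x_1|^3+|x_2|$, $\ell=\sigma+|u|^3$ and $\gamma=14$. Assumption 1 holds with $\Lambda_sx=(s^{1/3}x_1,sx_2)$ and $\Xi_su=s^{1/3}u$.

By scaling, on $\{0<\sigma\le\Delta\}$ with $\Delta\ge1$, the tolerances $\varepsilon$ and $\varepsilon\min\{\sigma,1\}$ both stop at $d_{\rm rel}(\varepsilon/\Delta)$. By Theorem 3, the growth rate for all three criteria used there is therefore set by $\rho$. The reported count $d=7$ at $\varepsilon=0.005$ would give $\rho<0.47$, against $1-1/\gamma=13/14$. That count comes from a grid approximation, so this figure is only indicative.

The remaining examples are scalar, with $\sigma(x)=|x|$.

**The perturbation is needed.** Let $x^+=ux$ with $u\in\{0,\frac12\}$, $\ell(x,0)=2|x|$ and $\ell(x,\frac12)=|x|+x^2$. Halving the state $k$ times before applying $u=0$ costs $2|x|+x^2\sum_{i<k}4^{-i}$, for $0\le k\le\infty$. Hence $V=2|x|$, $\gamma=2$, and optimal trajectories reach the origin in one step.

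The trajectory with $u\equiv\frac12$ has regret $4x^2/3$. Letting $x\to0$ gives $\hat\rho=\frac12$, whereas $\rho=0$. By (3), $g_d(x)\ge2^{1-d}|x|-4x^2/3$, which equals $\frac34 4^{-d}$ at $x=\frac34 2^{-d}$. Proposition 1(i) then gives
$$d_{\rm stop}([-1,1],\varepsilon)\ge\log_4\frac3{8\varepsilon}.$$
The input $u=0$ remains optimal for every $\ell^\omega$. By Corollary 1, an arbitrarily small perturbation almost surely lowers the count to $O(\ln\ln(1/\varepsilon))$.

**General comparison functions are not enough.** Let $x^+=ux$ with $u\in\{0,1\}$, $\ell(x,1)=|x|$ and $\ell(x,0)=|x|+\sqrt{|x|}$, so that $V=\sigma+\sqrt\sigma$. For every $\omega$, optimal trajectories reach the origin in one step. With $s:=|x|+\alpha_\omega(|x|)\in[|x|,2|x|]$, we have
$$V_d^\omega(x)=\min\{(d+1)s,\ s+\sqrt{|x|}\}.$$
Evaluating at $x=2\varepsilon\le1$ gives $d^\omega_{\rm stop}([-1,1],\varepsilon)>(8\varepsilon)^{-1/2}$.

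**The double logarithm is needed.** For $i\ge1$, let
$$m_i:=6+\lfloor\log_2i\rfloor,\qquad \nu_1:=0,\quad\nu_{i+1}:=\nu_i+m_i,\qquad s_i:=2^{-\nu_i}.$$
At every state, one may *walk* to $x/2$ at cost $|x|$. At $s_i$, one may also *jump* to $s_{i+1}$ at cost
$$s_i+(1+\eta/2)\sum_{r=1}^{m_i-1}2^{-r}s_i.$$
Walking is optimal for this unperturbed cost, so $V=2|x|$. Thus SA1 holds with $\gamma=2$, and SA2(i) holds.

**Proposition 2.** For this problem, almost surely,
$$\limsup_{\varepsilon\to0}\frac{d^\omega_{\rm stop}(\{1\},\varepsilon)-\overline T^\omega(\{1\},\varepsilon)}{\log_2\log_2(1/\varepsilon)}\ge1.\qquad\square$$

## 6. Concluding remarks

Under linear stabilizability and detectability bounds, VI runs much longer than the optimal closed loop takes to settle only when slow trajectories are nearly tied with optimal ones. A small random change of the cost removes this discrepancy. We have treated exact VI from the zero function for deterministic systems. Stochastic systems, approximation errors, and an almost sure counterpart of Theorem 3(iii) are not addressed.

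## 7. Proofs

### 7.1 Proof of Proposition 1

Take a minimizer for $V_d(x)$, with states $x_0,\dots,x_d$ and stage costs $\ell_0,\dots,\ell_d$. Since $V_{d-1}(x)\le\sum_{k<d}\ell_k$, we have $\ell_d\le V_d(x)-V_{d-1}(x)$, as observed by Granzotto et al. (2020). Let $\xi$ follow this minimizer up to $x_d$ and continue optimally from there. As $V(x_d)\le\gamma\ell_d$,
$$0\le R(\xi)=V_d(x)-\ell_d+V(x_d)-V(x)\le(\gamma-1)\ell_d-g_{d+1}(x).\tag{4}$$

(i) We have $V_d-V_{d-1}=g_d-g_{d+1}\le g_d$, and (4) gives $g_{d+1}\le(\gamma-1)(g_d-g_{d+1})$. Rearranging yields the other two inequalities.

Since $g_d$ is non-increasing in $d$, the criterion holds at $d=D(\mathcal X,c)$. At $d=d_{\rm stop}$ we have $g_d\le\gamma c$ on $\mathcal X$, and $\lceil\gamma\ln\gamma\rceil$ further iterations divide the error by at least $\gamma$. This proves (2).

(ii) Consider any trajectory of finite cost. The inequality $V(x_0)\le\sum_{i<k}\ell(x_i,u_i)+V(x_k)$ shows that its tail from time $k$ has no larger regret. The cost of that tail is at least $V(x_i)$ for $i\ge k$, which gives the second inequality in (3). The first follows because the total cost is at least $V_{k-1}(x_0)+V(x_k)$. The remaining claims follow from (3) with zero regret and item (i).

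(iii) Use the construction leading to (4) with $d:=D(x,s)-2$, and set $\delta:=\gamma\ell_d$. As $g_{d+1}(x)>s$, (4) gives $\delta>s$ and $R(\xi)\le\delta$.

For $k\le d$, let $t_k:=\sum_{i=k}^d\ell_i=V_{d-k}(x_k)$. Then $t_k\le\gamma\sigma(x_k)\le\gamma\ell_k$, so $t_{k+1}\le e^{-1/\gamma}t_k$ for $k<d$. Since $t_d=\delta/\gamma$,
$$\gamma^{-2}e^{(d-k)/\gamma}\delta\le t_k/\gamma\le\sigma(x_k)\le V_d(x)\le\gamma\sigma(x).$$
The left side is at least $K\delta$ for all integers $0\le k\le d-\gamma\ln(\gamma^2K)$. ∎

### 7.2 Proof of Theorem 1

Write $\tilde J$ and $\tilde V$ for the cost and value associated with $\tilde\ell_\delta$. Since $\tilde\ell_\delta\ge\sigma/2$ and $\tilde V\le V$, this problem satisfies SA1 with measure $\sigma/2$ and constant $2\gamma$. By Proposition 1(ii), its optimal trajectories satisfy
$$\tfrac12\sigma(z_i)\le\tilde V(z_i)\le e^{-(i-k)/(2\gamma)}\tilde V(z_k),\qquad i\ge k.\tag{5}$$
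As $\sigma/c$ is bounded, $S$ is finite.

Let $N(\xi):=\sum_k\min\{\sigma(x_k)/\delta,1\}$, so that $\tilde J=J-\delta N/2$ on trajectories of finite cost. If $\zeta$ is optimal for $\tilde\ell_\delta$ and $\tau:=\tau(\zeta,\delta)$, then
$$N(\zeta)\le\tau+2\tilde V(z_\tau)/\delta\le\tau+2\gamma.\tag{6}$$

*Upper bound.* Let $x\in\mathcal X$ with $D(x,c(x))\ge2$. Take $\xi$ and $\delta>c(x)$ from Proposition 1(iii), and let $\zeta$ be optimal from $x$ for $\tilde\ell_\delta$. The inequalities $\tilde J(\zeta)\le\tilde J(\xi)$ and $J(\xi)\le J(\zeta)+\delta$ give $N(\xi)\le N(\zeta)+2$. With $K=1$ and (6),
$$D(x,c(x))-2-2\gamma\ln\gamma\le N(\xi)\le S+2\gamma+2.$$
The upper bound follows from (2).

*Lower bound.* We may assume $S\ge1$. Choose $x$, $\delta$ and $\zeta$ attaining $S$. By (6) and $\tilde V\le V$, we have $R(\zeta)\le\delta(S+2\gamma)/2$. Since $\sigma(z_{S-1})>\delta$, inequalities (3) and (5) give, for $0\le k\le S-1$,
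$$g_k(x)\ge\tilde V(z_k)-R(\zeta)>\frac\delta2\left(e^{(S-1-k)/(2\gamma)}-S-2\gamma\right).$$
The right side is at least $\delta\ge c(x)$ whenever $k\le y:=S-1-2\gamma\ln(S+2\gamma+2)$. Hence $D(\mathcal X,c)\ge y$, and (2) concludes the proof. ∎

### 7.3 Proofs of Theorem 2 and Corollary 1

Let
$$h_j(s):=\min\{1,\max\{0,2^{-j}s-1\}\},\qquad N_j(\xi):=\sum_kh_j(\sigma(x_k)).$$
Each step with $\sigma(x_k)\ge2^{j+1}$ contributes one to $N_j(\xi)$, and $N_j(\xi)\le\tau(\xi,2^j)$. Moreover, $\sum_j2^jh_j(s)=s$ and
$$J^\omega(\xi)=J(\xi)+\eta\sum_j\omega_j2^jN_j(\xi).\tag{7}$$
For $a>0$ and $\omega_j\le1-a$, define
$$Q_j^a(\omega,x):=\frac{V^{\omega+ae_j}(x)-V^\omega(x)}{a\eta2^j}.$$
We first show that this quotient measures the time spent above level $2^j$.

**Lemma 1.** The following holds.

(i) $Q_j^a(\cdot,x)$ is nonnegative, non-increasing in $\omega_j$, and continuous for the product topology.

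(ii) If $\zeta$ is optimal from $x$ for $\ell^\omega$, then $Q^a_j(\omega,x)\le N_j(\zeta)$.

(iii) If $\omega_j\ge a$ and $\xi$ is a trajectory from $x$ of finite cost, then
$$N_j(\xi)\le Q_j^a(\omega-ae_j,x)+\frac{R^\omega(\xi)}{a\eta2^j}.\qquad\square$$

**Proof.** By (7), $V^\omega(x)$ is an infimum of non-decreasing affine functions of $\omega_j$. It is thus non-decreasing and concave in $\omega_j$, which gives the first two claims in (i).

For every $\omega$, optimal trajectories from $x$ satisfy $\sigma(z_k)\le b_k:=\Gamma\sigma(x)e^{-k/\Gamma}$. Hence $N_j(\zeta)\le B_j:=\sum_kh_j(b_k)$, where $\sum_j2^jB_j=\sum_kb_k<\infty$. Using an optimal trajectory for each of two parameters as a candidate for the other gives
$$|V^\omega(x)-V^{\omega'}(x)|\le\eta\sum_j2^jB_j|\omega_j-\omega'_j|.$$
Continuity follows by dominated convergence.

Items (ii) and (iii) are rearrangements of, respectively,
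$$V^{\omega+ae_j}(x)\le J^\omega(\zeta)+a\eta2^jN_j(\zeta),\qquad V^{\omega-ae_j}(x)\le J^\omega(\xi)-a\eta2^jN_j(\xi).\qquad\blacksquare$$

We now prove Theorem 2. The lower bound holds for every $\omega$, by Proposition 1 with constant $\Gamma$.

For the upper bound, set $a:=p/(2\Gamma L^2)<1/2$ and $I:=\{j\in\mathbb Z:\varepsilon\le2^j\le\Gamma\Delta\}$. The set $I$ has at most $L$ elements. For $j\in I$ and $\omega_j\le1-a$, let
$$F_j(\omega):=\sup\{Q^a_j(\omega,x):\ x\in\mathcal X,\ c(x)\le2^j\}.$$
By Lemma 1(i), $F_j$ is lower semicontinuous, hence measurable. It is also non-increasing in $\omega_j$. Because this monotonicity survives the supremum, no union bound over states is needed.

If $c(x)\le2^j$, then $N_j(\zeta)\le\tau(\zeta,c(x))$. Applying Lemma 1(ii) to a fastest optimal trajectory, and then Proposition 1(ii), we obtain
$$0\le F_j(\omega)\le\underline T^\omega\le\lceil\Gamma\ln(\Gamma\Delta/\varepsilon)\rceil\le\Gamma L.\tag{8}$$

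Call $j\in I$ *good* if
$$\omega_j\in[a,1-a]\quad\text{and}\quad F_j(\omega-ae_j)\le F_j(\omega)+1.$$
Fix all coordinates except $t=\omega_j$, and write $F(t)$ for $F_j(\omega)$. By (8),
$$\int_a^{1-a}\big(F(t-a)-F(t)\big)\,dt=\int_0^aF(t)\,dt-\int_{1-2a}^{1-a}F(t)\,dt\le a\Gamma L.$$
The integrand on the left is nonnegative. By Markov's inequality and Fubini's theorem, $j$ fails to be good with probability at most $2a+a\Gamma L\le2a\Gamma L$. Thus all $j\in I$ are good with probability at least $1-p$.

Fix such an $\omega$ and any $x\in\mathcal X$. Set
$$K:=\frac4{a\eta},\qquad y:=D^\omega(x,c(x))-2-\Gamma\ln(\Gamma^2K).$$
We claim that $y\le\underline T^\omega+2$, and may assume $y>0$.

Take $\xi$ and $\delta>c(x)$ from Proposition 1(iii) applied to $\ell^\omega$. Choose $j\in\mathbb Z$ with $\delta\le a\eta2^j<2\delta$. Then $2^{j+1}<K\delta$, so at least $y$ indices $k$ satisfy $2^{j+1}\le\sigma(x_k)\le\Gamma\Delta$. It follows that $N_j(\xi)\ge y$ and $2^j\le\Gamma\Delta$. Also, $2^j\ge\delta>c(x)\ge\varepsilon$. Hence $j\in I$, and $x$ takes part in the supremum defining $F_j$.

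Lemma 1(iii), the goodness of $j$, and (8) now give
$$y\le N_j(\xi)\le F_j(\omega-ae_j)+1\le F_j(\omega)+2\le\underline T^\omega+2.$$
This proves the claim. As $x$ was arbitrary,
$$D^\omega(\mathcal X,c)\le\underline T^\omega+4+\Gamma\ln\frac{8\Gamma^3L^2}{\eta p},\tag{9}$$
and Theorem 2 follows from (2).

For Corollary 1, apply (9) with tolerance $2^{-i}c$ and $p=i^{-2}$, for which $L=O(i)$. By the Borel–Cantelli lemma, almost surely
$$D^\omega(\mathcal X,2^{-i}c)\le\underline T^\omega(\mathcal X,2^{-i}c)+O(\ln i).$$
Replacing $2^{-i}$ by any $\varepsilon\in(2^{-i-1},2^{-i}]$ increases $D^\omega$ by at most $\lceil\Gamma\ln2\rceil$ and does not decrease $\underline T^\omega$. Together with (2) and $\underline T^\omega\le\overline T^\omega\le D^\omega$, this proves the corollary. ∎

### 7.4 Proofs of Theorem 3 and Corollary 2

*Existence of the rates.* Let $\sigma(x_0)>0$ and $R(\xi)\le\kappa V(x_0)$. If $V(x_k)>\sqrt\kappa\,V(x_0)$, the tail from time $k$ has regret at most $\sqrt\kappa\,V(x_k)$. Otherwise, (3) gives $V(x_{k+m})\le(\sqrt\kappa+\kappa)V(x_0)$. Therefore
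$$M_{k+m}(\kappa)\le\max\{M_k(\kappa)M_m(\sqrt\kappa),\ \sqrt\kappa+\kappa\}.$$
Both $M_k(0)$ and $\widehat M_k$ are thus submultiplicative. By Fekete's lemma, the limits defining $\rho\le\hat\rho$ exist, and $\hat\rho^k\le\widehat M_k$.

Let $G_k:=\sup\{g_k(x)/V(x):\sigma(x)>0\}$. By (3), $M_k(\kappa)\le G_k+\kappa$, so
$$\hat\rho^k\le\widehat M_k\le G_k\le(1-1/\gamma)^k.\tag{10}$$

*Item (i).* Let $\varepsilon\in(0,1)$ and $d=d_{\rm rel}(\varepsilon)$. Then $d\ge1$, since $V_0\ge\sigma$. We use the relaxed dynamic programming argument of Grüne and Rantzer (2008). Any minimizer $u$ in (1) satisfies
$$V_{d-1}(x)\ge V_d(x)-\varepsilon\sigma(x)\ge(1-\varepsilon)\ell(x,u)+V_{d-1}(f(x,u)).$$
Summing along any trajectory $\xi$ generated by such minimizers gives
$$(1-\varepsilon)V(x_0)\le(1-\varepsilon)J(\xi)\le V_{d-1}(x_0)\le V(x_0).\tag{11}$$
Hence $G_d\le\varepsilon$, and (10) yields $\hat\rho\le\varepsilon^{1/d_{\rm rel}(\varepsilon)}$.

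Conversely, let $\theta\in(\hat\rho,1)$. Choose $m\ge1$ and $\kappa>0$ with $M_m(\kappa)\le\theta^m$, and then $d_0\ge m$ with $\gamma e^{-d_0/\gamma}\le\kappa$. For $d\ge d_0$ and $\sigma(x)>0$, the trajectory in (4) satisfies
$$R(\xi)\le\gamma\ell_d\le\gamma g_d(x)\le\kappa V(x).$$
Thus $V(x_m)\le\theta^mV(x)$. Moreover,
$$V(x)\le\sum_{k<m}\ell_k+V(x_m),\qquad V_d(x)=\sum_{k<m}\ell_k+V_{d-m}(x_m),$$
so $g_{d+1}(x)\le g_{d+1-m}(x_m)\le G_{d+1-m}V(x_m)$. It follows that $G_{d+1}\le\theta^mG_{d+1-m}$ for $d\ge d_0$. Hence, for some $C\ge1$,
$$G_d\le C\theta^d\quad\text{for all }d\ge0.\tag{12}$$
Since $V_d-V_{d-1}\le\gamma G_d\sigma$, we obtain $d_{\rm rel}(\varepsilon)\le\lceil\ln(C\gamma/\varepsilon)/\ln(1/\theta)\rceil$. Therefore $\limsup_{\varepsilon\to0}\varepsilon^{1/d_{\rm rel}(\varepsilon)}\le\theta$. Letting $\theta$ decrease to $\hat\rho$ proves (i).

*Corollary 2.* Keep $\theta$, $m$ and $\kappa$ as above, and let $\varepsilon<\varepsilon^*:=\kappa/(1+\kappa)$. By (11), the tail from time $k$ of a closed-loop trajectory has regret at most $\kappa V(x_k)$. Thus $V(x_{k+i})\le(1+\kappa)V(x_k)$ for all $i\ge0$, and $V(x_{k+m})\le\theta^mV(x_k)$. This gives $\sigma(x_k)\le\gamma(1+\kappa)\theta^{k-m}\sigma(x_0)$.

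*Item (ii).* We first show that $V$ is upper semicontinuous. Apply inputs that are optimal from $x$ at another initial state $y$, and call the resulting states $y_i$. Then
$$V(y)\le\sum_{i<k}\ell(y_i,u_i)+\gamma\sigma(y_k).$$
The right side is continuous in $y$, and its value at $y=x$ tends to $V(x)$ as $k\to\infty$. Hence $\limsup_{y\to x}V(y)\le V(x)$.

Fix $k$. Since $V\circ\Lambda_s=sV$, there are trajectories $\xi^i$ with $\sigma(x_0^i)=1$, $R(\xi^i)\to0$ and $V(x_k^i)/V(x_0^i)\to\widehat M_k$. Their costs are bounded, hence so are their inputs. After passing to a subsequence, they converge termwise to a trajectory $\xi$. By Fatou's lemma,
$$J(\xi)\le\liminf_iV(x_0^i)\le\limsup_iV(x_0^i)\le V(x_0).$$
So $\xi$ is optimal and $V(x_0^i)\to V(x_0)\ge1$. Upper semicontinuity at $x_k$ gives $\widehat M_k\le V(x_k)/V(x_0)\le M_k(0)$, which proves (ii).

*Item (iii).* By (10) and (12), $\hat\rho^\omega=\inf_{d\ge1}(G^\omega_d)^{1/d}$. We have $\ell^{\omega'}\le(1+\|\omega-\omega'\|_\infty)\ell^\omega$, and the same inequality holds for the finite- and infinite-horizon values. Hence $G_d^\omega=1-\inf_{\sigma>0}V^\omega_{d-1}/V^\omega$ is continuous in the supremum metric, and $\hat\rho^\omega$ is upper semicontinuous.

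For $k\ge1$ and rational $\theta\in(0,1)$, let $O_{k,\theta}$ consist of those $\omega$ for which either $\hat\rho^\omega<\theta$, or there are $x$, $j$ and $a>0$ with
$$\sigma(x)>0,\qquad\omega_j<1-a,\qquad2^j\ge\frac{\theta^k\sigma(x)}{16\Gamma},\qquad Q_j^a(\omega,x)>k.\tag{13}$$
This set is open, by upper semicontinuity and Lemma 1(i).

To show that it is dense, it suffices to approximate any $\omega\in[b,1-b]^{\mathbb Z}$, $b>0$, with $\hat\rho^\omega\ge\theta$. Fix $a\in(0,b)$ and $0<\kappa<a\eta\theta^k/(16\Gamma)$. Since $\widehat M^\omega_k\ge\theta^k$, there is a trajectory $\xi$ from some $x$ with $\sigma(x)>0$ such that
$$R^\omega(\xi)\le\kappa V^\omega(x),\qquad V^\omega(x_k)\ge\tfrac12\theta^kV^\omega(x).$$
As $\kappa\le\theta^k/4$, (3) gives $\sigma(x_i)\ge v:=\theta^kV^\omega(x)/(4\Gamma)$ for $0\le i\le k$. Choose $j$ with $2^{j+1}\le v<2^{j+2}$. Then $N_j(\xi)\ge k+1$ and $R^\omega(\xi)<a\eta2^j$. By Lemma 1(iii), $\omega-ae_j$ satisfies (13). Since $a$ can be arbitrarily small, $O_{k,\theta}$ is dense.

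Finally, let $\omega$ belong to all the sets $O_{k,\theta}$, and let $\theta\in(0,\hat\rho^\omega)$ be rational. For each $k$, (13) and Lemma 1(ii) provide an optimal trajectory $\zeta$ with $N_j(\zeta)>k$. Thus $\sigma(z_i)>2^j$ for some $i\ge k$, and
$$V^\omega(z_k)\ge V^\omega(z_i)>2^j\ge\frac{\theta^kV^\omega(z_0)}{16\Gamma^2}.$$
Hence $\rho^\omega\ge\theta$. It follows that $\rho^\omega=\hat\rho^\omega$, the case $\hat\rho^\omega=0$ being immediate. ∎

### 7.5 Proof of Proposition 2

Every trajectory from $1$ visits all the states $s_i$. For the cost $\ell^\omega$, walking from $s_i$ to $s_{i+1}$ costs more than jumping by
$$\sum_{r=1}^{m_i-1}\left(\alpha_\omega(2^{-r}s_i)-\frac\eta2\,2^{-r}s_i\right)=\frac{\eta s_i}2\,Y_i,$$
where
$$Y_i:=\sum_{l\ge1}\min\{l,m_i-1\}\,2^{-l}\left(\omega_{-\nu_i-1-l}-\tfrac12\right).$$
Let $E_i$ be the event $0<Y_i\le2^{-m_i}$.

Condition on the coordinates with $l\ge7$. Since $m_i\ge6$, they determine all events $E_{i'}$ with $i'>i$. We split $Y_i$ into three parts.

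- The terms with $l\ge7$ total at most $\frac12\sum_{l\ge7}l2^{-l}=1/16$ in absolute value.
- With probability $12^{-5}$, the five coordinates with $2\le l\le6$ lie within $1/24$ of $1/2$. Their terms then total at most $1/16$ in absolute value.
- The term with $l=1$ is independent of the others and uniform on $[-1/4,1/4]$.

The conditional probability of $E_i$ is therefore at least $12^{-5}2^{1-m_i}\ge12^{-5}/(32i)$. Consequently, the probability that none of $E_{i_0},\dots,E_{i_1}$ occurs is at most
$$\prod_{i=i_0}^{i_1}\left(1-\frac{12^{-5}}{32i}\right),$$
which tends to zero as $i_1\to\infty$. So infinitely many $E_i$ occur, almost surely.

Suppose that $E_i$ occurs, and let $\varepsilon:=s_{i+1}$. A slowest optimal trajectory from $1$ jumps at $s_i$ and reaches $\varepsilon$ at time $\overline T^\omega$. Replace this jump by the walk. The new trajectory has regret at most $\varepsilon/2$ and reaches $\varepsilon$ at time $k=\overline T^\omega+m_i-1$. Since $V^\omega(\varepsilon)\ge2\varepsilon$, (3) gives $g^\omega_k(1)>\varepsilon$. By (2) with $\Gamma=4$,
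$$d^\omega_{\rm stop}(\{1\},\varepsilon)-\overline T^\omega(\{1\},\varepsilon)\ge m_i-\lceil4\ln4\rceil=\lfloor\log_2i\rfloor.$$
The result follows because $\log_2(1/\varepsilon)=\nu_{i+1}\le i(6+\log_2i)$. ∎
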